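# The Limits of Simple Randomized Rounding for Max-Min Eigenvalue Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

In max-min eigenvalue augmentation, at most $k\ge2$ of the positive semidefinite matrices $A_1,\dots,A_m$ are added to a positive semidefinite matrix $M$ to raise its minimum eigenvalue. Lamperski, Yang and Prokopyev showed that rounding the semidefinite relaxation independently achieves a constant factor when the fractional increase is $\Omega(R\ln k)$, where $R=\max_i\operatorname{tr}A_i$. We show how far this guarantee can be improved.

Let $W=\max_i\lambda_{\max}(A_i)$. Let $\alpha$ be the increase that survives the worst deletion of a set of entries that the rounding misses with probability at least $e^{-b}$. On every instance with $\alpha\ge9\epsilon^{-2}W\ln(5R/W)$, the rounded increase is at most $(1+\epsilon)\alpha$ with probability at least $e^{-b}/2$. It is below $(1-\epsilon)\alpha$ with probability at most $(kR/W)e^{-\epsilon^3b/800}$.

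For $b=B\ln(kR/W)$, with $B$ large in terms of $\epsilon$, the rounding achieves $(\sqrt\alpha-\sqrt T)_+^2-\epsilon\alpha$ with probability at least $1-(kR/W)^{-2}$, where $T=W(1+\log_B(R/W))$. We construct instances that attain this curve as $B\to\infty$, near every integer value of $T/W$, even though their relaxation is almost exact. The guarantees rest on a new lower-tail inequality for sums of positive semidefinite matrices with Poisson or Bernoulli weights.

## 1. Introduction

An instance of *max-min eigenvalue augmentation* consists of $n\times n$ symmetric positive semidefinite (PSD) matrices $M,A_1,\dots,A_m$ and an integer budget $2\le k<m$. For $y\in[0,1]^m$, write
$$\operatorname{inc}(y):=\lambda_{\min}\Big(M+\sum_iy_iA_i\Big)-\lambda_{\min}(M).$$
The problem is
$$\max\Big\{\operatorname{inc}(y):\ y\in\{0,1\}^m,\ \sum_iy_i\le k\Big\}.\tag{1}$$
Special cases include Bayesian E-optimal design and algebraic connectivity augmentation. Matrices of higher rank model batches of experiments or edges. Throughout, $R:=\max_i\operatorname{tr}A_i$ and $W:=\max_i\lambda_{\max}(A_i)>0$.

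**Simple randomized rounding.** A *fractional solution* is a vector $z\in[0,1]^m$ with $\sum_iz_i\le k$. The largest value of $\operatorname{inc}(z)$ over such vectors, denoted INC, is the value of a semidefinite program. The random vector $z_{\rm round}$ has independent Bernoulli entries with means $z_i$.

Lamperski et al. (2025) proved that rounding an optimal $z$ gives a constant-factor approximation if $\mathrm{INC}=\Omega(R\ln k)$. They asked how tight this condition is. In the worst case the logarithm is forced by the coupon collector problem (Remark 4.3). That example is fragile, however: some direction depends on only $O(\ln k)$ coin flips. We ask whether such fragility is the only reason for the factor $\ln k$, and what the rounding loses when it is absent.

**The robust increase.** For $b>0$, call $F\subseteq[m]$ *admissible* if $\prod_{i\in F}(1-z_i)\ge e^{-b}$. Let $z^{-F}$ be $z$ with the entries in $F$ set to zero, and define
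$$\mathrm{INC}_b(z):=\min\{\operatorname{inc}(z^{-F}):F\text{ admissible}\}.\tag{2}$$
This deterministic quantity describes failures that are visible in one fixed direction. The minimum eigenvalue can be much smaller, because its eigenvector depends on the outcome of the rounding.

**Earlier work.** The matrix Chernoff inequality (Tropp, 2015) and its intrinsic dimension version (Lamperski et al., 2025) require an increase of at least $W$ times the logarithm of a dimension, however robust $z$ is. The universality bounds of Brailovskaya & van Handel (2024) likewise pay for the size of the summands with logarithmic factors.

Bounds based on one-dimensional marginals (Srivastava & Vershynin, 2013; Yaskov, 2014; Koltchinskii & Mendelson, 2015; Oliveira, 2016) have no logarithm. Instead, their moment or truncation parameter multiplies the dimension.

The closest probabilistic result is the Gaussian comparison of Tropp (2025); see also Tropp (2026). It reduces the question to a Gaussian matrix, which must still be analyzed, and subtracts $\sigma_*\sqrt{2\ln n}$, where $\sigma_*^2=\max_{\|x\|=1}\sum_iz_i(x^\top A_ix)^2$. When every $z_i$ equals $1/2$, this term alone is at least $W\sqrt{\ln n}$. For Gaussian matrices with independent entries, the logarithm multiplies only a single-direction parameter (Bandeira & van Handel, 2016). For general Gaussian matrices this fails (Bandeira et al., 2023).

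Adaptive selection rules can avoid dimensional logarithms (Batson et al., 2012; Lau et al., 2025; Yalamanchili & Bhaskara, 2026), and Kathuria (2026) finds signings whose error depends logarithmically on the rank. Those results do not concern independent rounding.

### 1.1. Summary of approach, contributions, and organization

**Approach.** We replace the Bernoulli weights by Poisson weights and let the test direction be a function $\psi$ of the sample, charging $\psi$ for its sensitivity to each added matrix. We then add a deterministic matrix, chosen together with $\psi$ to minimize a penalized energy. At the minimum, $\psi$ can cancel only a controlled fraction of any one summand. This gives an energy inequality, which a differential inequality converts into a tail bound.

The matching examples live on the exterior power $\bigwedge^q\mathbb R^d$. Every fixed direction in this space is covered robustly. A direction chosen after the rounding, however, can collect the deficits of $q$ eigenvectors of a sample covariance matrix at once.

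**Contributions and organization.** Section 2 gathers the tools, and Section 3 presents the concentration inequality. Section 4 contains three results on rounding.

- Theorem 4.2 gives lower and upper bounds for each instance. Once $\mathrm{INC}_b(z)$ is a large multiple of $W\ln(5R/W)$, it describes the lower tail of the rounded increase, up to a factor $kR/W$ and a constant in the exponent. The threshold involves neither $k$ nor $n$.
- Theorem 4.3 gives an explicit guarantee curve when $b$ is a large multiple of $\ln(kR/W)$.
- Theorem 4.4 constructs instances with $k<n$ on which that curve is asymptotically attained, including its constants, near each integer value of $T/W$.

Proofs are in Appendix A.

## 2. Background and preliminaries

Following Lamperski et al. (2025), we write $\operatorname{intdim}(V,\alpha):=\operatorname{tr}(V)/\alpha$.

### 2.1. Poisson weights

Fix $w_1,\dots,w_m>0$. For $t>0$, let $\mathbb E_t$ denote expectation when the coordinates of $\omega\in\mathbb N^m$ are independent Poisson variables with means $tw_i$. Put $D_if(\omega):=f(\omega+e_i)-f(\omega)$. For $f$ of polynomial growth, the Poisson mass function gives
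$$\mathbb E_t[\omega_if(\omega)]=tw_i\,\mathbb E_tf(\omega+e_i),\qquad \frac{d}{dt}\mathbb E_tf=\sum_iw_i\,\mathbb E_tD_if.\tag{3}$$
The products of normalized Charlier polynomials form an orthonormal basis $(C_j)_{j\in\mathbb N^m}$ of the corresponding $L^2$ space. They satisfy
$$\sqrt{tw_i}\,D_iC_j=\sqrt{j_i}\,C_{j-e_i}.\tag{4}$$

### 2.2. Matrix facts

We use two published results. The first is the form of the Golden–Thompson inequality given by Araki's inequality and the Lie product formula.

**Theorem 2.1** (Araki, 1990). *For symmetric $U,V$ and every integer $j\ge1$, $\operatorname{tr}e^{j(U+V)}\le\operatorname{tr}\big[(e^{U/2}e^Ve^{U/2})^j\big]$.*

**Theorem 2.2** (Marchenko & Pastur, 1967). *Let $u_1,\dots,u_N$ be independent and uniform on $\{\pm d^{-1/2}\}^d$, where $d\to\infty$ and $N/d\to\eta>0$. The empirical eigenvalue distribution of $\sum_iu_iu_i^\top$ converges weakly in probability to a law whose support has minimum $(\sqrt\eta-1)_+^2$.*

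We also need two lemmas.

**Lemma 2.3.** *Let $Y\succ0$ and $C\succeq0$, and suppose that $\sigma:=\operatorname{tr}[(e^Y-I)^{-1}(e^C-I)]<1$. Then $Y-C\succ0$ and*
$$\det(I-e^{C-Y})\ge(1-\sigma)\det(I-e^{-Y}).$$

**Lemma 2.4.** *Let $g:[0,\infty)\to[0,\infty)$ be convex and nonincreasing. For PSD matrices $H$ and $Q$,*
$$\|g(H+Q)-g(H)\|_F^2\le\operatorname{tr}g(H)^2-\operatorname{tr}g(H+Q)^2.$$

*Proofs.* See Appendix A.1. □

## 3. A truncated matrix Chernoff inequality

**Theorem 3.1.** *Let $M,Q_1,\dots,Q_m$ be PSD, with $\lambda_{\max}(Q_i)\le W$ and $\operatorname{tr}Q_i\le R$. Let $\omega_i$ be independent Poisson variables with means $w_i>0$. Let $X$ be $\sum_i\omega_iQ_i$ or any conditional expectation of this sum. Suppose that $\alpha,\ell>0$ satisfy*
$$x^\top Mx+\sum_iw_i\min\{x^\top Q_ix,\ell\}\ge\alpha\quad\text{for every unit vector }x.\tag{5}$$
*For $\beta,\gamma>0$, define*
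$$\Phi:=\frac{\gamma\alpha}{1+\gamma},\qquad \Lambda:=\frac{\gamma W}{\beta}\ln\Big(1+2(e^\beta-1)\frac RW\Big),\qquad \kappa:=6\gamma\ell\,\frac{e^\beta-1}{\beta}.$$
*Then, for $\epsilon\in(0,1)$,*
$$\mathbb P\big(\lambda_{\min}(M+X)<(1-\epsilon)\Phi-\Lambda\big)\le\operatorname{intdim}(\mathbb EX,\epsilon^2\Phi)\,e^{-\epsilon^2\Phi/(2\kappa)}.$$

*Proof.* See Appendix A.3. □

For fixed $\beta,\gamma,\epsilon$, the exponent has order $\alpha/\ell$. This is what the scalar Chernoff inequality obtains from (5) for a single direction. The matrix Chernoff inequality has $W$ in place of $\ell$. The main price of the improvement is the shift $\Lambda$, which does not depend on the dimension. No bound on $\lambda_{\max}(\mathbb EX)$ is assumed.

Truncated means as in (5) were used by Yaskov (2014), whose error term is the truncation level times the dimension. The following special case illustrates the difference.

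**Corollary 3.2.** *Let $v_1,\dots,v_N$ be independent copies of a finitely supported random vector $v\in\mathbb R^n$. Suppose that $\mathbb Evv^\top=I$, $\|v\|^2\le R$, and $\mathbb E\langle v,x\rangle^4\le h$ for all unit $x$. If $N\ge24R$, then*
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_iv_iv_i^\top\Big)<N/8\Big)\le128\,n\,e^{-N/(704h)}.$$

*Proof.* See Appendix A.3. □

Thus $O(R+h\ln n)$ samples suffice. The matrix Chernoff inequality asks for order $R\ln n$, and Oliveira (2016), who needs no bound on $\|v\|$, asks for order $hn$.

**Proof outline.** Put $H(\omega):=M+\sum_i\omega_iQ_i$. The main step says that a direction depending on the sample can make $H$ small only by being sensitive to the sample.

**Lemma 3.3.** *Under the hypotheses of Theorem 3.1, for $t\in(0,1]$ and every bounded $\psi:\mathbb N^m\to\mathbb R^n$,*
$$\mathbb E_t[\psi^\top H\psi]+\kappa t\sum_iw_i\,\mathbb E_t\|D_i\psi\|^2\ge(t\Phi-\Lambda)\,\mathbb E_t\|\psi\|^2.\tag{6}$$

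*Proof.* See Appendix A.2. □

Theorem 3.1 follows by applying (6) to the columns of a truncated exponential of $-H$, while the intensity $t$ increases to $1$.

*Remark* 3.4. The proof of Lemma 3.3 works in Fock space, which Bandeira et al. (2026) also use for matrix concentration. Its commutator step is the pull-through formula of quantum field theory (see Bach et al., 1998). The balance between $\Phi$ and $\Lambda$ parallels the lower barrier of Batson et al. (2012). To our knowledge, the penalized minimization that connects these ingredients is new.

## 4. Limits of simple randomized rounding

The robust increase supplies exactly the hypothesis of Theorem 3.1.

**Lemma 4.1.** *Let $z$ be a fractional solution with $\alpha:=\mathrm{INC}_b(z)>0$. Define $\Phi,\Lambda,\kappa$ as in Theorem 3.1, with $\ell=\alpha/b$. Then, for $\epsilon\in(0,1)$,*
$$\mathbb P\big(\operatorname{inc}(z_{\rm round})<(1-\epsilon)\Phi-\Lambda\big)\le\frac{kR}{\epsilon^2\Phi}\,e^{-\epsilon^2\Phi/(2\kappa)}.$$

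*Proof.* See Appendix A.4. □

**Bounds for each instance.** Part (a) below limits every possible analysis of the rounding. Part (b) shows that this limit is nearly reached.

**Theorem 4.2.** *Let $z$ be a fractional solution, $b>0$, $\epsilon\in(0,1)$, and $\alpha:=\mathrm{INC}_b(z)$. If $\alpha\ge9\epsilon^{-2}W\ln(5R/W)$, then*

*(a) $\mathbb P\big(\operatorname{inc}(z_{\rm round})\le(1+\epsilon)\alpha\big)\ge\frac12e^{-b}$;*

*(b) $\mathbb P\big(\operatorname{inc}(z_{\rm round})<(1-\epsilon)\alpha\big)\le\frac{kR}W\,e^{-\epsilon^3b/800}$.*

*Proof.* See Appendix A.4. □

An admissible set has $\sum_{i\in F}z_i\le b$, so $\mathrm{INC}_b(z)\ge\operatorname{inc}(z)-Wb$. Taking $b$ of order $\ln(kR/W)$ therefore recovers the guarantee of Lamperski et al. (2025), up to constants. If $z$ retains a constant fraction of its increase at this value of $b$, then an increase of order $W\ln(5R/W)$ suffices.

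*Remark* 4.3. Some robustness is needed, as the standard coupon collector example shows. Take a positive integer $\eta$, $d=4^{\eta+1}$, $k=\eta d$, $M=0$, and $2\eta$ copies of each $e_je_j^\top$, $j\in[d]$. Then $z\equiv1/2$ is optimal, and both INC and the optimum of (1) equal $\eta=\Theta(\ln k)$. The rounding misses a coordinate with probability at least $1-e^{-4}$. Appending the block $\eta I_k$ to $M$ makes $k<n$. Since $\ln k\le5\eta\ln2$, we even have $\mathrm{INC}_b(z)\ge\eta/2$ for $b=\frac15\ln k$.

**The loss on robust solutions.** For $B>1$, put
$$b:=B\ln(kR/W),\qquad T:=W\big(1+\log_B(R/W)\big).\tag{7}$$
For rank-one matrices, $T=R$. In general, $T$ decreases toward $W$ as $B$ grows.

**Theorem 4.3.** *For each $\epsilon\in(0,1)$ there is $B_\epsilon$ such that the following holds for all $B\ge B_\epsilon$, every instance, and every fractional solution $z$. With $b,T$ as in (7) and $\alpha:=\mathrm{INC}_b(z)$,*
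$$\mathbb P\Big(\operatorname{inc}(z_{\rm round})\ge\big(\sqrt\alpha-\sqrt T\big)_+^2-\epsilon\alpha\Big)\ge1-(kR/W)^{-2}.$$

*Proof.* See Appendix A.5. □

The next theorem shows that both the shape of this curve and the term $\log_B(R/W)$ are necessary.

**Theorem 4.4.** *For each $\eta>0$ and $\epsilon\in(0,1)$ there is $B_{\eta,\epsilon}$ with the following property. For all $B\ge B_{\eta,\epsilon}$ and every integer $q\ge1$, there are an instance with $W=1$ and $k<n$, and an optimal fractional solution $z$, such that, with $b,T$ as in (7):*

*(a) $q\le T\le(1+\epsilon)q$;*

*(b) $\mathrm{INC}$, $\mathrm{INC}_b(z)$ and the optimum of (1) all lie in $[(1-\epsilon)\eta q,\ \eta q]$;*

*(c) with probability at least $1-\epsilon$,*
$$\operatorname{inc}(z_{\rm round})\le\big(\sqrt{\eta q}-\sqrt q\big)_+^2+\epsilon q.$$

*If $\eta<1$, then every feasible outcome of rounding any optimal fractional solution has increase zero.*

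*Proof.* See Appendix A.6. □

In particular, the rounding can fail completely when the robust increase is slightly below $T$. By Theorem 4.3, it obtains a constant fraction of the robust increase when that quantity is slightly above $T$. Since $q$ is unbounded for fixed $B$, the examples also show that $W\ln(5R/W)$ in Theorem 4.2(b) cannot be replaced by $W\cdot o(\ln(R/W))$.

**Feasibility.** The event $\|z_{\rm round}\|_0\le k$ has probability at least $1/2$ (Lamperski et al., 2025, Section 4). Conditioning on it therefore at most doubles the failure probabilities in Theorems 4.2(b) and 4.3. Theorems 4.2(a) and 4.4(c) remain valid after conditioning, by Harris's inequality, because all the events involved are decreasing.

## 5. Discussion

The condition $\mathrm{INC}=\Omega(R\ln k)$ combines two separate requirements. The fractional solution must withstand deletions of logarithmic weight, and the surviving increase must exceed a threshold that does not involve $k$. For large $B$, that threshold is $T$, and Theorem 4.4 shows that it is asymptotically exact near integer values of $T/W$.

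Several questions remain. We do not know the exact curve between those integer values, and we do not claim that the power $\epsilon^3$ in Theorem 4.2 is optimal. Theorem 3.1 does not cover arbitrary sums of independent, non-identically distributed PSD matrices. Finally, we give no efficient method for evaluating or maximizing $\mathrm{INC}_b(z)$.

## A. Omitted proofs

### A.1. Proofs of Lemmas 2.3 and 2.4

*Lemma 2.3.* Put $N=(e^Y-I)^{-1}$, $V=N^{1/2}(e^C-I)N^{1/2}$, and $S=e^{-Y/2}e^Ce^{-Y/2}$. Since $(I-e^{-Y})N=e^{-Y}$,
$$I-S=(I-e^{-Y})^{1/2}(I-V)(I-e^{-Y})^{1/2}.$$
The matrix $V$ is PSD with trace $\sigma<1$. Hence $0\prec S\prec I$ and $\det(I-S)\ge(1-\sigma)\det(I-e^{-Y})$.

Theorem 2.1 gives $\operatorname{tr}e^{j(C-Y)}\le\operatorname{tr}S^j$. The right side tends to zero as $j\to\infty$, so $Y-C\succ0$. Dividing by $j$ and summing over $j\ge1$ gives $-\ln\det(I-e^{C-Y})\le-\ln\det(I-S)$. □

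*Lemma 2.4.* After expanding the square, the claim reads $\operatorname{tr}g(H+Q)^2\le\operatorname{tr}[g(H+Q)g(H)]$. Let $v$ be a unit eigenvector of $H+Q$ with eigenvalue $\lambda$. Convexity and monotonicity give
$$v^\top g(H)v\ge g(v^\top Hv)\ge g(\lambda).$$
Multiply by $g(\lambda)\ge0$ and sum over an orthonormal eigenbasis. □

### A.2. Proof of Lemma 3.3

**Step 1: reduction to finite dimensions.** Let $\mathcal F$ be the space of finitely supported families $\psi=(\psi_j)_{j\in\mathbb N^m}$ of vectors in $\mathbb R^n$, with the Euclidean inner product. Let $\mathcal F_L$ be the subspace supported on $\sum_ij_i\le L$. An $n\times n$ matrix acts on $\mathcal F$ by acting on each $\psi_j$.

Define $(\partial_i\psi)_j=\sqrt{j_i+1}\,\psi_{j+e_i}$. These operators commute with each other and with matrices, and
$$\partial_i\partial_l^*-\partial_l^*\partial_i=\mathbf 1\{i=l\}.$$
Also, $\partial_i$ maps $\mathcal F_L$ into $\mathcal F_{L-1}$, and $\partial_i^*$ maps $\mathcal F_{L-1}$ into $\mathcal F_L$. For $t\in[0,1]$, put $s_i=\sqrt{tw_i}$ and
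$$\mathcal H_t:=tM+\sum_i(\partial_i+s_i)^*Q_i(\partial_i+s_i)+\kappa\sum_i\partial_i^*\partial_i.$$
We will show that, for every $L\ge1$,
$$\langle\psi,\mathcal H_t\psi\rangle\ge(t\Phi-\Lambda)\|\psi\|^2\qquad(\psi\in\mathcal F_L).\tag{8}$$

This implies the lemma. Indeed, (3) gives
$$\mathbb E_t[\omega_i\psi^\top Q_i\psi]=s_i^2\,\mathbb E_t\|Q_i^{1/2}(\psi+D_i\psi)\|^2.\tag{9}$$
Identify a polynomial $\psi$ with its Charlier coefficients. By (4), $s_iD_i$ becomes $\partial_i$. Since $M\succeq tM$, the left side of (6) is at least $\langle\psi,\mathcal H_t\psi\rangle$, so (6) holds for polynomials.

For bounded $\psi$, the first identity in (3) and (4) give $s_i\mathbb E_t[C_jD_i\psi]=\sqrt{j_i+1}\,\mathbb E_t[C_{j+e_i}\psi]$. Thus the partial Charlier sums of $\psi$ converge to $\psi$ in $L^2$, and their images under $D_i$ converge to $D_i\psi$. By (9), inequality (6) passes to the limit.

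**Step 2: a penalized problem.** Set
$$K=\frac{\gamma W}{\beta},\qquad \nu=\frac{W}{2(e^\beta-1)R},\qquad \tau=4\gamma\ell\,\frac{e^\beta-1}{\beta}.$$
Then $\Lambda=K\ln(1+1/\nu)$ and $\tau\ln4\le\kappa$. For $Y\succ0$, define
$$p(Y):=\tau\big(\nu\operatorname{tr}Y-\ln\det(I-e^{-Y})\big)-p_0,$$
where the constant $p_0$ makes $\min p=0$. The minimum is attained at $Y_0=\ln(1+1/\nu)I$. Moreover, $p(Y)\to\infty$ if an eigenvalue of $Y$ tends to $0$ or $\infty$.

Fix $L$ and let
$$v(t):=\min\big\{\langle\psi,(\mathcal H_t+KY)\psi\rangle+p(Y):\ \psi\in\mathcal F_L,\ \|\psi\|=1,\ Y\succ0\big\}.$$
All terms are nonnegative, and $Y$ may be restricted to one compact set for all $t\in[0,1]$. Hence the minimum is attained, $v$ is continuous, and $v(0)\ge0$. Taking $Y=Y_0$ shows that (8) follows from $v(t)\ge t\Phi$.

Fix $t\in(0,1]$ and a minimizer $(\psi,Y)$. Put
$$\rho=\sum_j\psi_j\psi_j^\top,\qquad a_i=\operatorname{tr}(\rho Q_i),\qquad \mathcal G=\mathcal H_t+KY-\langle\psi,(\mathcal H_t+KY)\psi\rangle.$$
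The matrix $\rho$ is PSD with trace one. Stationarity in $Y$ gives
$$(e^Y-I)^{-1}=\nu I+(K/\tau)\rho.\tag{10}$$

**Step 3: subtracting one summand costs little.** Let $\theta_i=\min\{1,\ell/a_i\}$, with $\theta_i=1$ if $a_i=0$. Put $C=\beta\theta_iQ_i/W$, so that $KC=\gamma\theta_iQ_i$. The eigenvalues of $C$ lie in $[0,\beta]$, and hence $e^C-I\preceq(e^\beta-1)\theta_iQ_i/W$. By (10),
$$\operatorname{tr}\big[(e^Y-I)^{-1}(e^C-I)\big]\le\frac{e^\beta-1}{W}\Big(\nu R+\frac{K\ell}{\tau}\Big)=\frac12+\frac14.$$
Lemma 2.3 now gives $Y-C\succ0$ and $p(Y-C)\le p(Y)+\tau\ln4\le p(Y)+\kappa$. Comparing the minimizer with $(\varphi,Y-C)$, for an arbitrary unit vector $\varphi\in\mathcal F_L$, yields
$$\langle\varphi,(\mathcal G+\kappa)\varphi\rangle\ge\gamma\theta_i\langle\varphi,Q_i\varphi\rangle.\tag{11}$$
By homogeneity, (11) holds on all of $\mathcal F_L$.

**Step 4: the minimizer cancels little of each summand.** The quadratic form of $\mathcal G$ is nonnegative on $\mathcal F_L$ and vanishes at $\psi$. Therefore $\langle\chi,\mathcal G\psi\rangle=0$ for all $\chi\in\mathcal F_L$. The commutation relations give
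$$\partial_i\mathcal G=(\mathcal G+\kappa)\partial_i+Q_i(\partial_i+s_i).$$
Let $\varphi_i=\partial_i\psi/s_i\in\mathcal F_{L-1}$, and take $\chi=\partial_i^*\varphi_i$. After dividing by $s_i$, we obtain
$$y_i:=-\langle\varphi_i,Q_i\psi\rangle=\langle\varphi_i,(\mathcal G+\kappa)\varphi_i\rangle+\langle\varphi_i,Q_i\varphi_i\rangle\ge(1+\gamma\theta_i)\langle\varphi_i,Q_i\varphi_i\rangle,$$
where the inequality is (11). Cauchy–Schwarz gives $y_i^2\le a_i\langle\varphi_i,Q_i\varphi_i\rangle$. Hence $y_i\le a_i/(1+\gamma\theta_i)$, and so
$$a_i-y_i\ge\frac{\gamma\theta_ia_i}{1+\gamma\theta_i}\ge\frac{\gamma}{1+\gamma}\min\{a_i,\ell\}.\tag{12}$$

**Step 5: varying the intensity.** Keep $(\psi,Y)$ fixed and differentiate the objective with respect to $t$. Since $2s_i\,ds_i/dt=w_i$, the derivative is
$$\operatorname{tr}(\rho M)+\sum_iw_i(a_i-y_i)\ge\frac{\gamma}{1+\gamma}\Big(\operatorname{tr}(\rho M)+\sum_iw_i\min\{\operatorname{tr}(\rho Q_i),\ell\}\Big)\ge\Phi.$$
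The first inequality uses (12). The second uses (5): the expression in parentheses is concave in $\rho$, and $\rho$ is a convex combination of matrices $xx^\top$ with $\|x\|=1$.

It follows that $v(t-\delta)\le v(t)-\delta\Phi+o(\delta)$ as $\delta\downarrow0$, at every $t\in(0,1]$. For any $\Phi'<\Phi$, the continuous function $s\mapsto v(s)-s\Phi'$ can therefore attain its minimum over $[0,t]$ only at $0$. Thus $v(t)\ge t\Phi'$, and letting $\Phi'\uparrow\Phi$ proves (8). □

### A.3. Proofs of Theorem 3.1 and Corollary 3.2

*Theorem 3.1.* Let $\theta=\epsilon/\kappa$. For $u\in[0,\theta]$, define
$$g_u(\lambda)=(1-\lambda/\Phi)_+e^{-u\lambda/2},\qquad t(u)=e^{-\kappa(\theta-u)},\qquad Z(u)=\mathbb E_{t(u)}\operatorname{tr}g_u(H)^2.$$
On $[0,\infty)$, each $g_u$ is bounded, nonnegative, convex and nonincreasing. Write $t=t(u)$, so that $t'=\kappa t$. Then
$$\begin{aligned}
Z'(u)&=-\mathbb E_t\operatorname{tr}[Hg_u(H)^2]+\kappa t\sum_iw_i\,\mathbb E_tD_i\operatorname{tr}g_u(H)^2\\
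&\le-\mathbb E_t\operatorname{tr}[Hg_u(H)^2]-\kappa t\sum_iw_i\,\mathbb E_t\|D_ig_u(H)\|_F^2\\
&\le-(t\Phi-\Lambda)Z(u).
\end{aligned}$$
The three lines use (3), Lemma 2.4, and Lemma 3.3 applied to each column of $g_u(H)$.

By (5), $M+\mathbb EX\succeq\Phi I$. Together with $H\succeq M$, this gives
$$Z(0)\le\operatorname{tr}(I-M/\Phi)_+\le\operatorname{tr}(\mathbb EX)/\Phi.$$
Integrating the differential inequality, we find
$$\mathbb E_1\operatorname{tr}g_\theta(H)^2\le\frac{\operatorname{tr}\mathbb EX}{\Phi}\exp\Big(\theta\Lambda-\frac\Phi\kappa(1-e^{-\epsilon})\Big).$$
The function $g_\theta^2$ is convex, so its trace is convex on PSD matrices. By Jensen's inequality, the same bound holds for $\mathbb E\operatorname{tr}g_\theta(M+X)^2$.

If $\lambda_{\min}(M+X)<(1-\epsilon)\Phi-\Lambda$, then $\operatorname{tr}g_\theta(M+X)^2\ge\epsilon^2e^{\theta\Lambda-\theta(1-\epsilon)\Phi}$. The theorem follows from Markov's inequality and the bound $1-e^{-\epsilon}-\epsilon(1-\epsilon)\ge\epsilon^2/2$. □

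*Corollary 3.2.* First draw a Poisson number of samples, with mean $N$. The multiplicities of the values of $v$ are then independent Poisson variables. Since $\min\{a,\ell\}\ge a-a^2/(4\ell)$, condition (5) holds with $M=0$, $\ell=h/2$ and $\alpha=N/2$.

Take $W=R$, $\beta=\gamma=1$ and $\epsilon=1/4$. Then $\Phi=N/4$, $\Lambda\le3R/2\le N/16$, and $\kappa\le11h/2$. Theorem 3.1 bounds the probability of a minimum eigenvalue below $N/8$ by $64ne^{-N/(704h)}$.

The Poisson sample size is at most $N$ with probability at least $1/2$, and additional samples cannot lower the minimum eigenvalue. Passing to exactly $N$ samples therefore costs at most a factor of two. □

### A.4. Proofs of Lemma 4.1 and Theorem 4.2

Write $M_0=M-\lambda_{\min}(M)I$.

*Lemma 4.1.* Put $M'=M_0+\sum_{i:z_i=1}A_i$. For the indices with $0<z_i<1$, let
$$w_i=-\ln(1-z_i),\qquad Q_i=(z_i/w_i)A_i\preceq A_i.$$
If $\omega_i$ is Poisson with mean $w_i$, then $\xi_i=\mathbf 1\{\omega_i\ge1\}$ is Bernoulli with mean $z_i$, and $\mathbb E[\omega_i\mid\xi_i]=(w_i/z_i)\xi_i$. Thus $X=\sum_i\xi_iA_i$ is a conditional expectation of $\sum_i\omega_iQ_i$. Moreover, $\operatorname{tr}\mathbb EX\le kR$, and $\lambda_{\min}(M'+X)$ has the law of $\operatorname{inc}(z_{\rm round})$.

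For a unit vector $x$, the left side of (5) is
$$x^\top M'x+\sum_i\min\{z_ix^\top A_ix,\ w_i\ell\}.$$
Let $F$ be the set of indices at which the second entry of the minimum is smaller. If $\sum_{i\in F}w_i>b$, the expression is at least $b\ell=\alpha$. Otherwise $F$ is admissible, and the expression is at least $\operatorname{inc}(z^{-F})\ge\alpha$. Hence Theorem 3.1 applies. □

*Theorem 4.2(a).* Let $F$ attain the minimum in (2). Let $x$ be a unit eigenvector of $M_0+\sum_{i\notin F}z_iA_i$ with eigenvalue $\alpha$. The random variable
$$S=x^\top M_0x+\sum_{i\notin F}[z_{\rm round}]_i\,x^\top A_ix$$
has mean $\alpha$ and variance at most $W\alpha$. By Cantelli's inequality, $S\le\alpha+\sqrt{W\alpha}\le(1+\epsilon)\alpha$ with probability at least $1/2$. Independently, the rounding misses all of $F$ with probability at least $e^{-b}$, and in that event $\operatorname{inc}(z_{\rm round})\le S$. □

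*Theorem 4.2(b).* Apply Lemma 4.1 with $\beta=1$, $\gamma=3/\epsilon$, and $\epsilon/3$ in place of $\epsilon$. We have
$$(1-\epsilon/3)\Phi\ge(1-2\epsilon/3)\alpha,\qquad \Lambda\le\frac{3W}{\epsilon}\ln\frac{5R}{W}\le\frac{\epsilon\alpha}{3}.$$
So the level in the lemma is at least $(1-\epsilon)\alpha$. Since $\Phi\ge3\alpha/4$, the prefactor is at most $12kR/(\epsilon^2\alpha)\le kR/W$. Since $\kappa\le11\gamma\alpha/b$ and $1+\gamma\le4/\epsilon$, the exponent has magnitude at least $\epsilon^3b/792$. □

### A.5. Proof of Theorem 4.3

Put $s=\sqrt{\alpha/T}$. If $s\le1+\epsilon$, the claimed level is nonpositive and there is nothing to prove. Otherwise, apply Lemma 4.1 with $\epsilon/4$ in place of $\epsilon$ and with
$$\gamma=\min\{s-1,\,4/\epsilon\}\in[\epsilon,4/\epsilon],\qquad \beta=\frac{\ln B}{1+\epsilon/4}.$$
Once $B$ is large enough that $(\ln2)/\beta\le\epsilon/4$,
$$\Lambda\le\frac{\gamma W}{\beta}\ln\frac{2e^\beta R}{W}\le(1+\epsilon/4)\gamma T.$$

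If $\gamma=s-1$, then $\Phi-\gamma T=(\sqrt\alpha-\sqrt T)^2$. If $\gamma=4/\epsilon$, then $\Phi\ge(1-\epsilon/4)\alpha$ and $\gamma T\le\sqrt{\alpha T}-T$. In both cases,
$$\Phi-\gamma T\ge(\sqrt\alpha-\sqrt T)^2-\epsilon\alpha/4.$$
Because $\Phi\le\alpha$ and $\gamma T\le\alpha$, we conclude that
$$(1-\epsilon/4)\Phi-\Lambda\ge(\sqrt\alpha-\sqrt T)^2-\epsilon\alpha.$$

Finally, $\alpha\ge T\ge W$, so the probability bound in Lemma 4.1 is at most
$$C_\epsilon\,\frac{kR}{W}\exp\Big(-c_\epsilon\,\beta e^{-\beta}B\ln\frac{kR}{W}\Big),$$
where $C_\epsilon,c_\epsilon>0$ depend only on $\epsilon$. We have $kR/W\ge2$, and $\beta e^{-\beta}B\to\infty$ as $B\to\infty$. The bound is therefore at most $(kR/W)^{-2}$ for all $B$ above a value depending only on $\epsilon$. □

### A.6. Proof of Theorem 4.4

Below, "large $B$" means large in terms of $\eta$ and $\epsilon$ only. Set
$$L=\lceil B\ln^2B\rceil,\qquad d=Lq,\qquad k=\lfloor\eta d\rfloor.$$

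**The instance.** Let $\mathcal V=\bigwedge^q\mathbb R^d$, with its usual inner product. For $u\in\mathbb R^d$, let $E_u:\bigwedge^{q-1}\mathbb R^d\to\mathcal V$ be the map $y\mapsto u\wedge y$, and put $A_u=E_uE_u^\top$. These are the standard fermionic number operators.

If $u$ is a unit vector, extend it to an orthonormal basis of $\mathbb R^d$. Then $A_u$ is the projection onto the span of the basis wedges that contain $u$. It has norm $1$ and trace
$$R=\binom{d-1}{q-1}=\frac qd\dim\mathcal V.$$
For orthonormal $v_1,\dots,v_q$ and $x=v_1\wedge\dots\wedge v_q$,
$$x^\top A_ux=\sum_{j=1}^q\langle u,v_j\rangle^2.\tag{13}$$

The augmentation matrices are the $2^d$ matrices $A_u$ with $u\in U:=\{\pm d^{-1/2}\}^d$, together with $k$ copies of the scalar matrix $(1-\epsilon/2)(q/d)I_{\mathcal V}$. Extend them by zero to $\mathcal V\oplus\mathbb R^k$, and take $M=0\oplus\eta qI_k$. Then $k<n$ and $W=1$. The increase equals the smaller of $\eta q$ and the minimum eigenvalue on $\mathcal V$.

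Let $z_u=k/2^d$ for $u\in U$, and give the scalar matrices weight zero. For large $B$, we have $k\ge2$ and $z$ is a fractional solution.

**Part (a).** The usual binomial estimates give $L^{q-1}\le R\le(2eL)^{q-1}$. Therefore
$$q\le T\le1+(q-1)\log_B(2eL)\le(1+\epsilon)q$$
for large $B$. The same estimates give $\ln(kR)=O_\eta(q\ln B)$, and so
$$b/k=O_\eta(1/\ln B)\quad\text{uniformly in }q.\tag{14}$$

**Part (b).** Let $u$ be uniform on $U$. Since $E_u$ is linear in $u$,
$$\mathbb EA_u=\frac1d\sum_{j=1}^dA_{e_j}=\frac qd\,I_{\mathcal V}.$$
Thus $\operatorname{inc}(z)=kq/d$.

For any fractional solution, the average eigenvalue on $\mathcal V$ is at most $kR/\dim\mathcal V=kq/d$. The inequality is strict if a scalar matrix has positive weight. Hence $z$ is optimal, $\mathrm{INC}=kq/d$, and no optimal fractional solution uses a scalar matrix. Choosing all the scalar matrices shows that the optimum of (1) is at least $(1-\epsilon/2)\mathrm{INC}$.

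Now fix a unit vector $x\in\mathcal V$. The function $a(u)=x^\top A_ux=\|E_u^\top x\|^2$ is a PSD quadratic form in $u$ with mean $q/d$, so it is a sum of squares of linear forms. Every linear form satisfies $\mathbb E\langle u,v\rangle^4\le3(\mathbb E\langle u,v\rangle^2)^2$. The triangle inequality in $L^2$ therefore gives $(\mathbb Ea(u)^2)^{1/2}\le\sqrt3\,q/d$.

An admissible set $F$ has $\sum_{i\in F}z_i\le b$, so it contains at most a fraction $b/k$ of $U$. By Cauchy–Schwarz,
$$\sum_{u\in F\cap U}z_ua(u)\le\sqrt{3b/k}\cdot\frac{kq}{d}.$$
Consequently $\mathrm{INC}_b(z)\ge(1-\sqrt{3b/k})\,\mathrm{INC}$. Together with (14) and $\eta q-1/L\le\mathrm{INC}\le\eta q$, this proves (b) for large $B$.

**Part (c).** Let $S\subseteq U$ be the set chosen by the rounding, and let $G=\sum_{u\in S}uu^\top$. Applying (13) to eigenvectors of $G$ gives
$$\operatorname{inc}(z_{\rm round})\le\text{the sum of the $q$ smallest eigenvalues of }G.\tag{15}$$

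The law of $G$ depends only on $d$ and $\eta$. As $d\to\infty$, we have $|S|/d\to\eta$ in probability. Given its size, $S$ is a uniform sample without replacement, and its total variation distance from an independent sample is at most $|S|^2/2^d$. So the conclusion of Theorem 2.2 holds for $G$.

The limiting law gives some mass $\pi=\pi(\eta,\epsilon)>0$ to the numbers below $(\sqrt\eta-1)_+^2+\epsilon$. Take $B$ large. Then $d\ge L$ is large and $q/d=1/L\le\pi/2$. With probability at least $1-\epsilon$, at least $\pi d/2\ge q$ eigenvalues of $G$ lie below this level. Now (15) proves (c).

Finally, suppose that $\eta<1$. For large $B$, we have $k+q\le d$. A feasible outcome of rounding any optimal fractional solution consists of at most $k$ matrices $A_u$. The corresponding $G$ has at least $q$ zero eigenvalues, so the increase is zero by (15). □
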